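\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,booktabs,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nat}{\mathrm{nat}}
\newcommand{\ol}{\overline}

\title{Adjustment sets and the estimand of clone-censor-weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a clone-censor-weight (CCW) analysis, a treatment strategy is a set of admissible trajectories, and the usual weights target the natural stochastic intervention on that set. We ask whether two analysts who share the data and the strategy, and who both adjust for a sufficient set of confounders, estimate the same quantity. In general they do not, and their contrasts can have opposite signs. Barring degenerate survival probabilities, the estimand is free of the adjustment set exactly when the strategy leaves no choice from its first constraint onward. For every strategy and every observed law, we compute the exact range of the estimand over all valid enlargements of the covariates, and over enlargements by instruments. We then classify all the ways of building an intervention from the treatment mechanism that are free of the adjustment set. This yields a one-line modification of the CCW weights.
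\end{abstract}

\section{Introduction}

Emulating a target trial starts with a written protocol \citep{HR16}. The protocol is meant to fix the causal question, after which covariates are chosen to remove confounding. For a deterministic strategy these two steps are separate. All sufficient sets of confounders identify the same effect, so one may choose among them for precision, for instance by discarding variables that predict only treatment \citep{RS20}. \medskip

Clinical strategies often leave some latitude, as in ``treat for two months, give or take one''. The clone-censor-weight (CCW) method \citep{Cain10} handles them by censoring a copy of each patient at the first departure from the strategy and reweighting the remaining copies. \citet{Meah26} describe a strategy by its set $\Omega$ of admissible trajectories. They prove that, under sequential ignorability, the usual CCW estimator converges to survival under the \emph{natural intervention}, which renormalizes the observed treatment probabilities over the admissible actions. Like \citet{Wanis24} and \citet{WC24}, they stress that this target can change from one database to another. \medskip

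The natural intervention is built from probabilities that are conditional on the analyst's covariates. This raises a question about a single database: for which $\Omega$ do all valid adjustment sets lead to the same target, and how far apart can the targets be otherwise? \medskip

We answer both parts. The target is invariant exactly when $\Omega$ offers no choice at or after its first constraint (Theorem~\ref{thm:rigid}). Surgery within a window passes this test. Durations with a grace period, delayed initiation and rules that tolerate repeated gaps fail it. Theorems~\ref{thm:range} and~\ref{thm:contrast} give the exact range of the target through backward recursions. The range over all valid covariates coincides, up to its endpoints, with the identified set for survival in a trial that enforces $\Omega$ on top of usual care. Finally, we ask what could replace the natural intervention. Among arbitrary maps from treatment mechanisms to interventions, the invariant ones are exactly those that stop consulting usual care once they have overruled it (Theorem~\ref{thm:rules}). \medskip

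The mechanism behind the dependence is known in another form. A regime that uses the natural value of treatment needs stronger exchangeability conditions than the stochastic intervention with the same g-formula, and an unmeasured common cause of two treatments can violate them \citep{RR13,Young14,Diaz23}. \citet[Section~5.1]{Wanis24} make this point for grace periods. These works give sufficient conditions for identification; they do not determine which admissible sets are affected, or by how much. For a single treatment decision, \citet{Okubo26} shows that adjusting for an instrument can change a weighted average treatment effect whose weight is not affine in the propensity score, whereas affine weights are immune. With several decisions, affinity is no longer enough (Remark~\ref{rem:affine}). The class singled out by Theorem~\ref{thm:rules} is a randomized form of the initiation regimes that \citet{LSS26} study for optimal decision-making. Our contribution there is that invariance forces this class. \medskip

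Section~\ref{sec:setting} fixes the framework. Section~\ref{sec:range} characterizes the invariant admissible sets and computes the ranges. Section~\ref{sec:rules} classifies the invariant interventions and gives their weights, and Section~\ref{sec:example} works out a sign reversal. Proofs are in the appendices.

\section{Setting}\label{sec:setting}

\subsection{General notations}

We use the framework of \citet{Meah26}, without loss to follow-up. A record is a sequence $X_0,A_0,X_1,A_1,\dots,X_\tau$. The covariates $X_t$ take values in standard Borel spaces. For $t\geq1$, the absorbing value $X_t=\aleph$ means that the patient has died. The history is $H_t=(\ol X_t,\ol A_{t-1})$. A history $h_t$ is \emph{terminal} if $t=\tau$ or $x_t=\aleph$. The record then stops, and its outcome is $y(h_t)=\ind\{x_t\neq\aleph\}$. At a non-terminal history $h$, the possible treatments form a finite nonempty set $\cS(h)$ that depends only on past treatments. This encodes, for example, that surgery occurs at most once. \medskip

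The law $P$ of the record consists of the law of $X_0$, the \emph{mechanism} $p(a\mid h)=\P(A_t=a\mid H_t=h)$, and the transition kernel $f(\mathrm dx\mid h,a)$ of $X_{t+1}$. For a function $v$ of the history, we write
\[
fv(h,a)=\int v(h,a,x)\,f(\mathrm dx\mid h,a).
\]
A stochastic intervention is a kernel $q(\cdot\mid h)$ on $\cS(h)$. Its survival probability at $\tau$ is $S^q=\E V^q(H_0)$, where $V^q=y$ at terminal histories and $V^q(h)=\sum_a q(a\mid h)\,fV^q(h,a)$ elsewhere. \medskip

Borrowing from the sequence form of game theory \citep{vS96}, we call $R(h_t,a_t)=\prod_{s\leq t}q(a_s\mid h_s)$ the \emph{plan} of $q$. A nonnegative function $R$ is a plan if and only if
\begin{equation}\label{eq:flow}
\sum_{a\in\cS(h_t)}R(h_t,a)=R(h_{t-1},a_{t-1}),
\end{equation}
where the right side is $1$ for $t=0$. Interventions with the same plan are regarded as equal. The plan of $p$ is denoted by $r$.

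\subsection{Admissible trajectories and the natural intervention}

A strategy $\Omega$ assigns to each non-terminal history, measurably, a nonempty set $\cA_\Omega(h)\subset\cS(h)$ of admissible treatments. The clone is followed until
\[
T=\min\{t: H_t\text{ is terminal, or }A_t\notin\cA_\Omega(H_t)\}.
\]
With $p^\Omega(h)=\sum_{a\in\cA_\Omega(h)}p(a\mid h)$, the natural intervention is
\[
q^\nat(a\mid h)=\frac{p(a\mid h)\,\ind\{a\in\cA_\Omega(h)\}}{p^\Omega(h)}.
\]
We write $V^\nat$ for its value function and $\theta_\Omega(X)=S^{q^\nat}$, making the covariates explicit.

\subsection{Causal inference framework}

Let $B=(X_t(\ol a_{t-1}))_{t,\ol a}$ be the array of potential covariates, indexed by the possible treatment sequences, and let $H_t(\ol a)$ be the potential history.

\begin{ass}[Consistency]\label{as:1}
$X_t=X_t(\ol A_{t-1})$.
\end{ass}
\begin{ass}[Sequential ignorability]\label{as:2}
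For all $\ol a$ and $t$, on the event that $H_t$ is non-terminal and $\ol A_{t-1}=\ol a_{t-1}$, the sequence $(X_u(\ol a))_{u>t}$ is independent of $A_t$ given $H_t$.
\end{ass}
\begin{ass}[Positivity]\label{as:3}
For some $\varepsilon>0$, $p(a\mid h)\geq\varepsilon$ for all non-terminal $h$ and all $a\in\cS(h)$.
\end{ass}

We call $X$ \emph{valid} when these assumptions hold. The weighted Kaplan--Meier estimator with weights $W^q_t=\prod_{s\leq t}q(A_s\mid H_s)/p(A_s\mid H_s)$ is then consistent for $S^q$, and the usual CCW estimator is consistent for $\theta_\Omega(X)$ \citep[Section~3.3]{Meah26}.

\begin{dfn}[Extension]
An \emph{extension} of $P$ is a causal model with additional covariates $Z_t$, in which $(X,A)$ has law $P$ and both $X$ and $(X,Z)$ are valid. It is \emph{baseline} if $Z$ is measured only at time $0$. It is \emph{instrumental} if $X_{t+1}$ is independent of $\ol Z_t$ given $(H_t,A_t)$ for every $t$.
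\end{dfn}

A hospital's prescribing habit is a typical instrument. Passing to an extension changes neither $\Omega$, nor the clones, nor their censoring times. Only the weights change, and the limit of the estimator becomes $\theta_\Omega(X,Z)$.

\section{Dependence of the estimand on the adjustment set}\label{sec:range}

\subsection{What the weights assign to a censored clone}

An \emph{enforcement} of $\Omega$ is a random treatment sequence $\widetilde A$, possibly using extra randomness, such that $\widetilde A_t=A_t$ for $t<T$ and $\widetilde A_t\in\cA_\Omega(H_t(\widetilde A))$ throughout follow-up. It represents a trial in which usual care is undisturbed until it would break the protocol, and is kept within the protocol afterwards. Its survival probability is $\P(X_\tau(\widetilde A)\neq\aleph)$. \medskip

Let $\pi$ be an intervention supported on admissible treatments. The \emph{take-over by $\pi$} is the enforcement that draws treatments from $\pi$, with independent noise, from time $T$ onward.

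\begin{lem}\label{lem:stop}
If $X$ is valid, the take-over by $\pi$ has survival probability $\E V^\pi(H_T)$. The take-over by $q^\nat$ generates the same law of records as $q^\nat$ applied from baseline. In particular,
\begin{equation}\label{eq:stop}
\theta_\Omega(X)=\E V^\nat(H_T).
\end{equation}
\end{lem}

Thus the adjustment set plays no part before $T$. From $T$ onward, a censored patient inherits the treatment habits of adherent patients with the same recorded history. Which patients these are depends on what was recorded.

\subsection{Invariant admissible sets}

A non-terminal history $h$ is \emph{constrained} if $\cA_\Omega(h)\neq\cS(h)$. It \emph{offers a choice} if $|\cA_\Omega(h)|\geq2$.

\begin{dfn}[Rigid strategy]
$\Omega$ is \emph{rigid} if, almost surely, there are no times $s\leq t\leq T$ such that $H_s$ is constrained and $H_t$ offers a choice.
\end{dfn}

\begin{thm}\label{thm:rigid}
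Fix $P$. If $\Omega$ is rigid, then $\theta_\Omega(X,Z)=\theta_\Omega(X)$ in every extension. If $\Omega$ is not rigid, and $0<fV^\nat(h,a)<1$ for all non-terminal $h$ and all $a\in\cA_\Omega(h)$, then $\theta_\Omega(X,Z)\neq\theta_\Omega(X)$ in some baseline extension.
\end{thm}

The extra condition says that survival is never certain and never impossible.

\begin{ex}
Consider the strategies formalized by \citet{Meah26}. Deterministic strategies are rigid. So is surgery within six months, since the only constraint comes at the deadline and nothing remains to be decided. So is their CD4 rule, which is free before the deadline and prescribes treatment after it. Early intubation is not rigid, because extubation is left free after a forced intubation. Delayed intubation is not rigid, and neither are the durations with a grace period in their simulation. The gap rules of \citet{Wanis24} are not rigid once follow-up is long enough for a decision to follow a forced refill.
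\end{ex}

\subsection{Exact range}

Define four functions that equal $y$ at terminal histories and otherwise satisfy
\begin{equation}\label{eq:rec}
\begin{aligned}
V^+(h)&=\max_a fV^+(h,a), & U(h)&=\min\Big\{1,\ \sum_a fU(h,a)\Big\},\\
V^-(h)&=\min_a fV^-(h,a), & L(h)&=\max\Big\{0,\ 1-\sum_a\big(1-fL(h,a)\big)\Big\},
\end{aligned}
\end{equation}
where $a$ ranges over $\cA_\Omega(h)$. They depend only on $\Omega$ and $P$.

\begin{thm}\label{thm:range}
Fix $P$ and $\Omega$.
\begin{enumerate}
\item Over instrumental extensions, the values of $\theta_\Omega(X,Z)$ form an interval with endpoints $\E V^-(H_T)$ and $\E V^+(H_T)$.
\item Over all extensions, they form an interval with endpoints $\E L(H_T)$ and $\E U(H_T)$.
\item Over all causal models with law $P$ in which $X$ is valid, the survival probabilities of enforcements of $\Omega$ form exactly $[\E L(H_T),\E U(H_T)]$.
\end{enumerate}
In parts 1 and 2, every interior point is attained by a baseline extension.
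\end{thm}

By part 1, a variable with no effect on the outcome except through treatment can move the censored patients from their worst admissible regime to their best one. The wider interval of part 2 uses covariates that are related to individual responses to treatment. It marks the limit of what Assumptions~\ref{as:1}--\ref{as:3} guarantee. \medskip

For a contrast, the same $Z$ enters both arms, so their extremes may be incompatible. We index by $j\in\{0,1\}$ the objects attached to $\Omega_j$. Call a pair $(a_0,a_1)\in\cA_0(h)\times\cA_1(h)$ \emph{coherent} unless $a_0$ and $a_1$ are distinct elements of $\cA_0(h)\cap\cA_1(h)$. Let $D=0$ at terminal histories, and otherwise
\[
D(h)=\max_{(a_0,a_1)\text{ coherent}}
\begin{cases}
fD(h,a_0)&\text{if }a_0=a_1,\\
fV_1^+(h,a_1)-fV_0^-(h,a_0)&\text{if }a_0\neq a_1.
\end{cases}
\]
Call the arms \emph{separated} if, almost surely, $\cA_0(H_t)\cap\cA_1(H_t)=\emptyset$ whenever both clones are artificially censored at the same time $t$.

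\begin{thm}\label{thm:contrast}
Let $\Delta=\theta_{\Omega_1}(X,Z)-\theta_{\Omega_0}(X,Z)$.
\begin{enumerate}
\item The supremum of $\Delta$ over instrumental extensions is
\begin{equation}\label{eq:contrast}
\E\Big[D(H_{T_1})\ind\{T_0=T_1\}+\big(V_1^+(H_{T_1})-V_0^-(H_{T_0})\big)\ind\{T_0\neq T_1\}\Big].
\end{equation}
\item The supremum over all extensions is at most $\E U_1(H_{T_1})-\E L_0(H_{T_0})$, with equality if the arms are separated.
\end{enumerate}
Exchanging the arms gives the corresponding statements for the infima.
\end{thm}

\begin{rem}
The proofs for instrumental extensions do not use that $y$ is binary. Those statements hold for any bounded function of the terminal history, and so for the restricted mean survival time.
\end{rem}

\section{Interventions that do not depend on the adjustment set}\label{sec:rules}

\subsection{Classification}

An intervention fixed in advance is trivially invariant, but it ignores usual care. We now determine how an invariant intervention can use the mechanism.

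\begin{dfn}[Take-over]
A \emph{take-over} is specified by fixed kernels $\kappa$ and $\pi$. As long as usual care has not been overruled, it proposes $b=A_t$, and the treatment given is drawn from $\kappa(\cdot\mid H_t,b)$. If this treatment first differs from the proposal $b$ at time $s$, all later treatments are drawn from $\pi(\cdot\mid h;s,b)$, where $h$ is the current history. All draws use independent noise.
\end{dfn}

The take-over of Section~\ref{sec:range} is the case where $\kappa$ accepts exactly the admissible proposals. Together with a mechanism $p$, a take-over induces the stochastic intervention with plan
\begin{equation}\label{eq:plan}
R_p(h_t,a_t)=r(h_t,a_t)\,m_t+\sum_{s\leq t}\sum_{b\neq a_s}r(h_s,b)\,m_{s-1}\,\kappa(a_s\mid h_s,b)\prod_{u=s+1}^t\pi(a_u\mid h_u;s,b),
\end{equation}
where $m_s=\prod_{u\leq s}\kappa(a_u\mid h_u,a_u)$ and $m_{-1}=1$. \medskip

For the next theorem, the covariate spaces are finite. A \emph{rule} is any map $\Phi$ from positive mechanisms to stochastic interventions; no regularity is assumed. We write $R_p$ for the plan of $\Phi(p)$. In a baseline extension, the rule is applied to the mechanism $p_z$ of each stratum $Z=z$. An extension is \emph{elementary} if $Z$ is a finite baseline variable and all records have positive probability in each stratum, so that each $p_z$ is unambiguous. A rule is \emph{local} if $R_p(h_t,a_t)$ depends on $p$ only through $p(\cdot\mid h_0),\dots,p(\cdot\mid h_t)$, the treatment probabilities along the patient's own history. The natural intervention is a local rule.

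\begin{thm}\label{thm:rules}
For a rule $\Phi$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every law, survival under $\Phi$ is unchanged by every elementary extension.
\item[(ii)] $\Phi$ is local and, for every law, survival under $\Phi$ is unchanged by every elementary instrumental extension with $Z$ binary and independent of $X_0$.
\item[(iii)] $\Phi$ is induced by a take-over.
\end{enumerate}
Moreover, for general covariate spaces and in every extension, baseline or not, the intervention induced by a take-over has the same survival probability under $X$ and under $(X,Z)$.
\end{thm}

Combined with Theorem~\ref{thm:rigid}, this shows that a single binary instrument changes the CCW estimand of any non-rigid strategy on finite covariate spaces, for some law.

\begin{rem}\label{rem:affine}
Affinity of $R_p$ in $r$ does not imply (i). With two binary decisions and no covariates, withhold the first treatment and give the second with probability $r(0,1)+r(1,1)$. This rule is linear in $r$. It is not local, so it fails (i).
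\end{rem}

\subsection{Modified weights}

\begin{prp}\label{prp:weights}
Let $\pi$ be a prespecified intervention supported on admissible treatments. Set $W_{-1}=1$ and
\begin{equation}\label{eq:weights}
W_t=\ind\{T>t\}\left[1+\big(W_{t-1}-p^\Omega(H_t)\big)\frac{\pi(A_t\mid H_t)}{p(A_t\mid H_t)}\right].
\end{equation}
These are the weights $W^q_t$ of an intervention $q$ whose support is exactly $\Omega$. The resulting CCW estimator is consistent for survival under the take-over by $\pi$, whether $p$ is computed given $X$ or given $(X,Z)$ in any extension.
\end{prp}

The clones and their censoring times are the usual ones. Substituting $\pi=q^\nat$ in \eqref{eq:weights} returns the usual recursion $W_t=\ind\{T>t\}W_{t-1}/p^\Omega(H_t)$. The modification therefore amounts to one more line in the protocol, stating how a patient is treated after usual care has been overruled.

\section{Numerical illustration}\label{sec:example}

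All values in this section are exact. Take $\tau=4$ and a treatment that cannot be resumed after a missed month. Let $N\in\{0,\dots,4\}$ be its duration. There are no confounders, deaths occur only at time $\tau$, and the survival probability is $0.1+0.2N$. Patients are split equally between two hospitals $Z$. Each month, including the first, a patient who has not stopped is treated with probability $c_Z$, equal to $0.2$ in one hospital and $0.8$ in the other. Adjusting for $Z$ and ignoring it are both valid. \medskip

We compare two of the adherence definitions of \citet{Meah26}: two months give or take one, $\Omega_1=\{1\leq N\leq3\}$, and exactly two months, $\Omega_0=\{N=2\}$. The latter is rigid, with survival $0.5$. The first three moments of $c_Z$ are $0.5$, $0.34$ and $0.26$. The mean duration under the natural intervention for $\Omega_1$ is therefore
\[
1+\frac{0.34+0.26}{0.5}=2.2\quad\text{without }Z,\qquad\qquad 1+0.5+0.34=1.84\quad\text{with }Z.
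\]
One analyst concludes that the grace period improves survival, and the other that it worsens it (Table~\ref{tab}). Each is consistent for the estimand that their covariates define.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Analysis & Survival under $\Omega_1$ & Contrast with $\Omega_0$\\
\midrule
Natural weights, ignoring $Z$ & $0.540$ & $+0.040$\\
Natural weights, adjusting for $Z$ & $0.468$ & $-0.032$\\
Range over instrumental extensions & $0.42$ to $0.62$ & $-0.08$ to $+0.12$\\
Range over all extensions & $0.27$ to $0.77$ & $-0.23$ to $+0.27$\\
Weights \eqref{eq:weights}, with or without $Z$ & $0.520$ & $+0.020$\\
\bottomrule
\end{tabular}
\caption{Large-sample limits. The ranges refer to the law of the data without $Z$. In the last row, $\pi$ stops treatment as soon as two months have been given.}
\label{tab}
\end{table}

The last three rows follow from splitting the patients at time $0$. The half who start treatment face no choice after any censoring, and contribute $0.5\times0.54=0.27$. The other half are censored at once, at a history where $(L,V^-,V^\pi,V^+,U)=(0,0.3,0.5,0.7,1)$. \medskip

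A weaker instrument can have a comparable effect when the constrained phase is long. For a window $\ell\leq N\leq u$ and $k\leq u-\ell$, the natural probability of $N\geq\ell+k$ is $\E c_Z^k$ with $Z$ and $\E c_Z^{\ell+k}/\E c_Z^\ell$ without it. The second expression tends to $(\max_z c_z)^k$ as $\ell$ grows. Ignoring $Z$ eventually gives every patient the habits of the more persistent hospital.

\section{Discussion}

For a non-rigid strategy, the list of covariates in the weight model is part of the definition of the CCW estimand. Dropping an instrument changes the question being asked, and a shift in the estimate after adding a covariate is not by itself evidence of confounding. Rigidity can be checked from the protocol. When it fails, one can complete the protocol with a rule $\pi$ and use \eqref{eq:weights}, or report the intervals of Theorem~\ref{thm:range}. \medskip

Some questions remain. The endpoints of our intervals are approached by covariates that predict treatment almost perfectly, and we have not computed the range under a bound on their strength. For arms that are not separated, the range of the contrast is exact over instrumental extensions, but over all extensions we give only an outer bound. We have also left out loss to follow-up and inference for the endpoints.

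\begin{thebibliography}{99}\small

\bibitem[Blume et~al.(1991)]{BBD91}
Blume, L., Brandenburger, A., and Dekel, E. (1991). Lexicographic probabilities and equilibrium refinements. \emph{Econometrica}, 59:81--98.

\bibitem[Cain et~al.(2010)]{Cain10}
Cain, L.~E., Robins, J.~M., Lanoy, E., Logan, R., Costagliola, D., and Hern\'an, M.~A. (2010). When to start treatment? A systematic approach to the comparison of dynamic regimes using observational data. \emph{Int. J. Biostat.}, 6(2).

\bibitem[D\'iaz et~al.(2023)]{Diaz23}
D\'iaz, I., Williams, N., Hoffman, K.~L., and Schenck, E.~J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. \emph{J. Amer. Statist. Assoc.}, 118:846--857.

\bibitem[Fr\'echet(1935)]{Fre35}
Fr\'echet, M. (1935). G\'en\'eralisation du th\'eor\`eme des probabilit\'es totales. \emph{Fund. Math.}, 25:379--387.

\bibitem[Hern\'an and Robins(2016)]{HR16}
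Hern\'an, M.~A. and Robins, J.~M. (2016). Using big data to emulate a target trial when a randomized trial is not available. \emph{Am. J. Epidemiol.}, 183:758--764.

\bibitem[Kuhn(1953)]{Kuhn53}
Kuhn, H.~W. (1953). Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, 193--216. Princeton University Press.

\bibitem[Laurendeau et~al.(2026)]{LSS26}
Laurendeau, J.~D., Sarvet, L., and Stensrud, M.~J. (2026). Optimal sequential decision-making with initiation regimes. arXiv:2609.29844.

\bibitem[Meah et~al.(2026)]{Meah26}
Meah, I., Voinot, C., Michiels, S., Simon-Tillaux, N., Jouffroy-Zeller, C., Vaz-Luis, I., Berenfeld, C., and Petit, F. (2026). Formalization and consistency of clone-censor-weight. arXiv:2610.12377.

\bibitem[Okubo(2026)]{Okubo26}
Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222.

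\bibitem[Richardson and Robins(2013)]{RR13}
Richardson, T.~S. and Robins, J.~M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

\bibitem[Rotnitzky and Smucler(2020)]{RS20}
Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{J. Mach. Learn. Res.}, 21(188):1--86.

\bibitem[von Stengel(1996)]{vS96}
von Stengel, B. (1996). Efficient computation of behavior strategies. \emph{Games Econ. Behav.}, 14:220--246.

\bibitem[Wanis et~al.(2024)]{Wanis24}
Wanis, K.~N., Sarvet, A.~L., Wen, L., Block, J.~P., Rifas-Shiman, S.~L., Robins, J.~M., and Young, J.~G. (2024). Grace periods in comparative effectiveness studies of sustained treatments. \emph{J. R. Stat. Soc. A}, 187:796--810.

\bibitem[Webster-Clark et~al.(2024)]{WC24}
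Webster-Clark, M., Li, Y., Dell'Aniello, S., and Platt, R.~W. (2024). The complex estimand of clone-censor-weighting when studying treatment initiation windows. arXiv:2404.15073.

\bibitem[Young et~al.(2014)]{Young14}
Young, J.~G., Hern\'an, M.~A., and Robins, J.~M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. \emph{Epidemiol. Methods}, 3:1--19.

\end{thebibliography}

\appendix

\section{Appendix to Section~\ref{sec:setting}}

We record the standard g-formula in the form needed to construct models. The \emph{branch} of $B$ along $\ol a$ is the sequence $(X_t(\ol a))_t$. An \emph{$f$-chain} along $\ol a$ is a sequence generated by the kernel $f$ with treatments fixed at $\ol a$, and absorbed at $\aleph$. Let $g_{\ol a}$ be its law when started from $X_0$.

\begin{lem}\label{lem:g}
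Under Assumptions~\ref{as:1} and~\ref{as:3}, Assumption~\ref{as:2} is equivalent to each of the following.
\begin{enumerate}
\item[(a)] Given $(H_s,A_s)$ with $H_s$ non-terminal, every branch that agrees with $\ol A_{s-1}$ continues as an $f$-chain started at $H_s$.
\item[(b)] For all $\ol a$, $s<\tau$ and possible $b$, on $\{x_s\neq\aleph\}$ and with $h_s=(\ol x_s,\ol a_{s-1})$,
\begin{equation}\label{eq:g}
\P\big(\ol X_\tau(\ol a)\in\mathrm d\ol x,\ \ol A_{s-1}=\ol a_{s-1},\ A_s=b\big)=r(h_s,b)\,g_{\ol a}(\mathrm d\ol x).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Suppose Assumption~\ref{as:2} holds, and argue by backward induction on $s$. Given $H_s$ and $A_s=a_s$, the variable $X_{s+1}(\ol a)=X_{s+1}$ has law $f(\cdot\mid H_s,a_s)$. Given $H_{s+1}$, the rest of the branch is an $f$-chain, by the induction hypothesis averaged over $A_{s+1}$. Ignorability and positivity transfer this conditional law to the other values of $A_s$, which gives (a). Conversely, the conditional law in (a) does not involve $A_s$. Finally, (b) is (a) multiplied by the law of $(H_s,A_s)$.
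\end{proof}

Taking $b=a_s$ shows that \eqref{eq:g} also determines the law of the record. To check that a consistent model has law $P$ and that $X$ is valid in it, it is therefore enough to check \eqref{eq:g} with the $r$ and $g$ of $P$. In particular, a mixture of such models is again such a model.

\section{Appendix to Section~\ref{sec:range}}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $y$ be any bounded function of the terminal history. Condition on $(H_s,A_s)$, with $T=s$ and $H_s$ non-terminal. By Lemma~\ref{lem:g}(a), each continuation is an $f$-chain, and it is selected with probability equal to the product of the values of $\pi$ along it. Summing over continuations gives the conditional mean $V^\pi(H_s)$. If $H_T$ is terminal, the outcome is $y(H_T)=V^\pi(H_T)$. This proves the first claim.

Now write $V=V^\nat$. On the event that $T\geq t$ and $H_t$ is non-terminal,
\[
\E[V(H_{(t+1)\wedge T})\mid H_t]=\sum_{a\in\cA_\Omega(H_t)}p(a\mid H_t)\,fV(H_t,a)+\big(1-p^\Omega(H_t)\big)V(H_t)=V(H_t).
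\]
Hence $\E V(H_T)=\E V(H_0)$. Since $y$ was arbitrary, the two laws of records agree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contrast}, part 1}

\paragraph{Upper bound.}
Let $V_j^Z$ be the natural value function of arm $j$ for the covariates $(X,Z)$. In an instrumental extension, $X_{t+1}$ has law $f(\cdot\mid h,a)$ given the extended history and the treatment. Backward induction gives $V_j^-\leq V_j^Z\leq V_j^+$.

We also have $V_1^Z-V_0^Z\leq D$, again by backward induction. At an extended history, draw an i.i.d.\ sequence of treatments from the extended mechanism, and let $a_j$ be its first term in $\cA_j(h)$. Then $a_j$ has the natural law of arm $j$, and $(a_0,a_1)$ is coherent. Given this pair, the expected difference of the next values is at most $fD(h,a_0)$ if $a_0=a_1$, and at most $fV_1^+(h,a_1)-fV_0^-(h,a_0)$ otherwise. This proves the claim. Applying \eqref{eq:stop} to $(X,Z)$ in both arms bounds $\Delta$ by \eqref{eq:contrast}.

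\paragraph{Deterministic regimes that attain the bound.}
As in \citet{Kuhn53}, we write $p$ as a mixture of deterministic regimes. Let $\xi=(\xi_0,\dots,\xi_{\tau-1})$ have independent uniform coordinates, and let $d(h_t)$ be the $\xi_t$-quantile of $p(\cdot\mid h_t)$. A fixed order on treatments is used here and to break all ties below. A history or a pair $(h,a)$ \emph{follows} a regime if all its treatments are those that the regime prescribes. The probability over $\xi$ that $(h,a)$ follows $d$ is $r(h,a)$.

Given $\xi$, we define regimes $d^0$ and $d^1$ forward in time. Let $h$ follow $d^j$. If $h$ also follows $d$ and $d(h)\in\cA_j(h)$, put $d^j(h)=d(h)$. Otherwise call arm $j$ \emph{active} at $h$. When both arms are active, let $(d^0(h),d^1(h))$ attain the maximum in $D(h)$. When only arm $1$ is active, let $d^1(h)$ attain the maximum in $V_1^+(h)$. When only arm $0$ is active, let $d^0(h)$ attain the minimum in $V_0^-(h)$.

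Averaged over $\xi$, the record generated by $d$ and $f$ has law $P$, and $d^j$ agrees with $d$ before $T_j$. If $T_0\neq T_1$, the two regimes take different treatments at the earlier of these times. No later history follows both, so their continuation values are $V_1^+(H_{T_1})$ and $V_0^-(H_{T_0})$. If $T_0=T_1$, their continuation values differ by $D(H_{T_1})$. Thus $\E[S^{d^1}-S^{d^0}]$ equals \eqref{eq:contrast}.

\paragraph{One positive mechanism for the three regimes.}
We use a lexicographic perturbation, in the spirit of \citet{BBD91}. At each history $h$, rank the possible treatments as follows.
\begin{itemize}
\item First comes $d(h)$, if $h$ follows $d$.
\item Next come the treatments $d^j(h)$ of the active arms. If there are two distinct ones, coherence ensures that one of them is inadmissible for the other arm, and we put that one ahead.
\item The remaining treatments come last.
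\end{itemize}
Whenever $h$ follows $d^j$, the best-ranked element of $\cA_j(h)$ is then $d^j(h)$.

Let $p_\xi(a\mid h)$ be proportional to $\delta^{\operatorname{rank}(a)}$, with plan $r_\xi$. As $\delta\to0$, uniformly in all arguments,
\[
r_\xi(h,a)=\ind\{(h,a)\text{ follows }d\}+O(\delta).
\]
Likewise, the natural intervention of $p_\xi$ in arm $j$ follows $d^j$ with probability $1-O(\delta)$.

\paragraph{Restoring the observed law.}
Fix $\eta\in(0,1)$ and put
\[
r_*=\frac{r-(1-\eta)\,\E r_\xi}{\eta}=r+O(\delta/\eta).
\]
This function satisfies \eqref{eq:flow}. Since $r\geq\varepsilon^\tau$, it is at least $\varepsilon^\tau/2$ for small $\delta$. It is therefore the plan of a mechanism $p_*\geq\varepsilon^\tau/2$.

Take an array $B$ whose branches have the laws $g_{\ol a}$. Independently, let $Z=\xi$ with probability $1-\eta$ and $Z=*$ otherwise. Draw the treatments from $p_Z$ with independent noise. Then $(X,Z)$ is valid and has transition kernel $f$. Averaging over $Z$ gives \eqref{eq:g} with the plan $(1-\eta)\E r_\xi+\eta r_*=r$. We have built a baseline instrumental extension of $P$ whose contrast is within $O(\delta)+2\eta$ of \eqref{eq:contrast}. Let $\delta\to0$, then $\eta\to0$. \qed

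\subsection{Proof of Theorem~\ref{thm:contrast}, part 2}

For one strategy and a history $h$, let $G$ be the event that at least one continuation from $h$ is admissible along its own potential history and ends in survival. The next lemma is a sequential form of the bounds of \citet{Fre35}.

\begin{lem}\label{lem:union}
Among joint laws of the potential covariates below $h$ in which every branch is an $f$-chain started at $h$, the largest value of $\P(G)$ is $U(h)$. It is attained by a law that depends measurably on $h$. With death in place of survival, the largest value is $1-L(h)$.
\end{lem}

\begin{proof}
We use backward induction, the terminal case being trivial. We have $G=\bigcup_{a\in\cA_\Omega(h)}G_a$, where $G_a$ requires the first treatment to be $a$. Given the next covariate $x$ under $a$, the branches below $(h,a,x)$ are $f$-chains. Hence $\P(G_a)\leq u_a:=fU(h,a)$, and the union bound gives $\P(G)\leq U(h)$.

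By induction, for each admissible $a$ there is a law $M_a$ of the subarray below $(h,a)$, with $f$-chain branches and $M_a(G_a)=u_a$. Lay arcs of lengths $u_a$ end to end around a circle of circumference one, and draw a uniform point. Draw subarray $a$ from $M_a$ conditioned on $G_a$ if the point lies in arc $a$, and conditioned on the complement otherwise. Each subarray keeps its law, and $\P(G)=\min\{1,\sum_a u_a\}$. Below inadmissible treatments, use any $f$-chains. All these operations are measurable in $h$. The last claim follows because $1-L$ satisfies the recursion of $U$ with terminal value $1-y$.
\end{proof}

\paragraph{Upper bound.}
Let $G_1$ be the event that some $\Omega_1$-admissible continuation from $H_{T_1}$ survives. Let $F_0$ be the event that some $\Omega_0$-admissible continuation from $H_{T_0}$ dies. Whenever $X$ is valid, Lemmas~\ref{lem:g}(a) and~\ref{lem:union} give
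\begin{equation}\label{eq:GF}
\P(G_1)\leq\E U_1(H_{T_1}),\qquad \P(F_0)\leq1-\E L_0(H_{T_0}).
\end{equation}
An enforcement of $\Omega_1$ can survive only on $G_1$, and an enforcement of $\Omega_0$ can die only on $F_0$. By Lemma~\ref{lem:stop} applied to $(X,Z)$, each $\theta_{\Omega_j}(X,Z)$ is the survival probability of an enforcement. The bound follows.

\paragraph{A model with equality in \eqref{eq:GF}.}
Suppose the arms are separated, and draw a record from $P$. For each non-terminal $H_s$, it remains to draw the subarrays below $(H_s,a)$ for $a\neq A_s$. We draw them independently over $s$ given the record, from laws that depend only on $(H_s,A_s)$ and have $f$-chain branches.

At $s=T_1$, the treatment $A_s$ lies outside $\cA_1(H_s)$, and we give the subarrays indexed by $\cA_1(H_s)$ the joint law of Lemma~\ref{lem:union} for survival. At $s=T_0$, we give those indexed by $\cA_0(H_s)$ the joint law for death. Separation ensures that these two prescriptions never concern the same subarray.

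Property (a) of Lemma~\ref{lem:g} holds by construction for a branch with $a_s\neq A_s$, and by backward induction for one with $a_s=A_s$. So $X$ is valid, and both bounds in \eqref{eq:GF} are equalities.

\paragraph{Reduction to part 1.}
With probability $\eta$, keep $B$ but redraw the treatments from $p$ with independent noise. The resulting mixture still satisfies \eqref{eq:g}. Given $B$, every complete treatment path now has probability at least $\eta\varepsilon^\tau$. Let $X'$ be $X$ with the whole array $B$ added at baseline. Then $X'$ is valid: positivity has just been checked, and its potential values are functions of $X'_0$.

The transitions of $X'$ are deterministic. For these covariates, therefore, $V_1^+$ at $T_1$ equals $\ind_{G_1}$ and $V_0^-$ at $T_0$ equals $1-\ind_{F_0}$. On $\{T_0=T_1\}$, separation gives $D=V_1^+-V_0^-$. The quantity \eqref{eq:contrast} for $X'$ is thus at least
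\[
(1-\eta)\big(\E U_1(H_{T_1})-\E L_0(H_{T_0})\big)-\eta.
\]
Part 1, applied to the law of $(X',A)$, provides a baseline variable $Z'$ whose contrast is arbitrarily close to \eqref{eq:contrast}. In that model, the potential values of $X$ are still the entries of $B$, and the law of $(B,A)$ is unchanged. Hence $X$ is valid with law $P$, and $Z=(B,Z')$ is a baseline extension of $P$. Let $\eta\to0$. \qed

\subsection{Proofs of Theorems~\ref{thm:range} and~\ref{thm:rigid}}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Compare $\Omega$ with the strategy that admits every possible treatment. Clones of the latter are never censored, so the arms are separated, and its estimand is the observed survival probability in every extension. Theorem~\ref{thm:contrast}, used in both orders, gives the endpoints in parts 1 and 2. The constructions above approach them by baseline extensions.

Given two extensions, choose one at random and record the choice in $Z_0$. This is an extension, baseline or instrumental if both were, and its estimand is the corresponding convex combination. The sets of values are therefore intervals, and their interior points are attained by baseline extensions.

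For part 3, the bounds follow from \eqref{eq:GF}. In the model with equality, the enforcement that selects a surviving continuation whenever one exists attains $\E U(H_T)$. The lower endpoint is attained symmetrically, and mixtures give the points in between.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\rho(h)$ be the probability that $q^\nat$, started at $h$, meets a history offering a choice, $h$ included. We first show that $\Omega$ is rigid if and only if $\E\rho(H_T)=0$.

Let $\widetilde H_t$ be the history under the take-over by $q^\nat$, and let $C$ be the set of histories offering a choice. By Lemma~\ref{lem:stop}, $\widetilde H_t$ has its law under $q^\nat$. Subtracting $\P(H_t\in C,T>t)$ from the weighted expression for $\P(\widetilde H_t\in C)$ gives
\[
\P(\widetilde H_t\in C,\ T\leq t)=\E\Big[\ind\{H_t\in C,\ T\geq t\}\Big(\prod_{s<t}\frac1{p^\Omega(H_s)}-p^\Omega(H_t)\Big)\Big].
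\]
The term in parentheses is nonnegative. By positivity, it is positive exactly when some $H_s$ with $s\leq t$ is constrained. So these probabilities all vanish if and only if $\Omega$ is rigid. The union over $t$ of the events on the left has probability $\E\rho(H_T)$, which proves the claim.

If $\rho(h)=0$, backward induction in \eqref{eq:rec} gives $L(h)=V^\nat(h)=U(h)$. Theorem~\ref{thm:range} and \eqref{eq:stop} then give invariance for rigid $\Omega$.

For the converse, note that $U\geq V^\nat$ everywhere. We show by backward induction that the inequality is strict when $\rho(h)>0$. If $h$ offers a choice, the nondegeneracy condition gives
\[
U(h)\geq\min\Big\{1,\sum_a fV^\nat(h,a)\Big\}>\max_a fV^\nat(h,a)\geq V^\nat(h).
\]
Otherwise there is a single admissible $a$, with $f\rho(h,a)>0$, and $U(h)-V^\nat(h)=f(U-V^\nat)(h,a)>0$. For non-rigid $\Omega$ we obtain $\E U(H_T)>\theta_\Omega(X)$, and Theorem~\ref{thm:range} concludes.
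\end{proof}

\section{Appendix to Section~\ref{sec:rules}}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
\emph{Take-overs are invariant.} Formula \eqref{eq:plan} satisfies \eqref{eq:flow} and is local. Let $\widetilde A$ be the treatments given by the take-over. Split the event $\{\widetilde A=\ol a\}$ according to the time $s$ and the value $b$ of the overruled proposal, if there is one. By \eqref{eq:g},
\[
\P(X_\tau(\widetilde A)\neq\aleph)=\sum_{\ol a}\int\ind\{x_\tau\neq\aleph\}\,R_p(h_{\tau-1},a_{\tau-1})\,g_{\ol a}(\mathrm d\ol x).
\]
The right side is survival under the induced intervention. The same calculation applies to $(X,Z)$ in any extension, and the left side does not involve $Z$. This proves the last assertion of the theorem, and that (iii) implies (i) and (ii). \medskip

For the converses, fix a \emph{complete} pair $\omega=(h_{\tau-1},a_{\tau-1})$. Define its \emph{exit vector} $e(p)$ to have coordinates $r(\omega)$ and $r(h_s,b)$, for $s<\tau$ and $b\in\cS(h_s)\setminus\{a_s\}$. These are the probabilities of following $\omega$ throughout and of first leaving it by each possible exit. The map $(p(\cdot\mid h_s))_{s<\tau}\mapsto e(p)$ is a bijection onto the open probability simplex. We show that each of (i) and (ii) implies
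\begin{equation}\label{eq:linear}
R_p(\omega)=\langle c_\omega,e(p)\rangle\quad\text{for some vector $c_\omega$ and all $p$.}
\end{equation}

\emph{From (i) to \eqref{eq:linear}.} Take mechanisms $p_1,\dots,p_k$ and real numbers $u_z$ with $\sum_z u_z e(p_z)=0$. It suffices to show that $\sum_z u_zR_{p_z}(\omega)=0$.

Choose a law of $X_0$ and a kernel $f$ with full support. Let $f_z$ equal $f$, except that after $\omega$ a mass $\gamma u_z$ is moved from $\aleph$ to a fixed living value, with $|\gamma|$ small. Let $Z$ be uniform on $\{1,\dots,k\}$. Given $Z=z$, draw an array with $f_z$-chain branches, and draw treatments from $p_z$ with independent noise. Then $(X,Z)$ is valid, and the left side of \eqref{eq:g} equals
\[
\frac1k\sum_z r_z(h_s,b)\,g_{z,\ol a}(\ol x).
\]
The difference $g_{z,\ol a}(\ol x)-g_{\ol a}(\ol x)$ vanishes unless $(\ol x,\ol a)$ extends $\omega$. In that case it is $\gamma u_z$ times a factor free of $z$. Also in that case, $r_z(h_s,b)$ is a fixed sum of coordinates of $e(p_z)$, so that $\sum_z u_zr_z(h_s,b)=0$.

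Hence \eqref{eq:g} holds with $g$ and the plan $k^{-1}\sum_z r_z$, for every small $\gamma$. Thus $X$ is valid, and the law of $(X,A)$ does not depend on $\gamma$. By (i), survival under $\Phi$ computed with $Z$ does not depend on $\gamma$ either. Its derivative in $\gamma$ is a positive multiple of $\sum_z u_zR_{p_z}(\omega)$, which must therefore vanish. \medskip

\emph{From (ii) to \eqref{eq:linear}.} Let $Z$ select $p_1$ with probability $\lambda\in(0,1)$ and $p_0$ otherwise, independently of $B$. The mechanism $p$ given $X$ alone has plan $\lambda r_1+(1-\lambda)r_0$. Differentiating the invariance identity with respect to the probability of surviving the last step after $\omega$ gives
\[
R_p(\omega)=\lambda R_{p_1}(\omega)+(1-\lambda)R_{p_0}(\omega).
\]
By locality, $R_p(\omega)$ is a function of $e(p)=\lambda e(p_1)+(1-\lambda)e(p_0)$. This function is affine on the open simplex, so it has the form \eqref{eq:linear}. \medskip

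\emph{From \eqref{eq:linear} to (iii).} Let $\omega_t=(h_t,a_t)$ be any pair, and fix living values for its future covariates. By \eqref{eq:flow}, $R_p(\omega_t)$ is the sum of $R_p(\omega)$ over the complete pairs $\omega$ that extend $\omega_t$ with these covariates. Hence $R_p$ extends continuously to deterministic mechanisms $d$, and each $R_d$ is a plan.

Suppose $d$ first departs from $\omega_t$ at time $s\leq t$, by choosing $b\neq a_s$. It then has the same exit from every completion of $\omega_t$. By \eqref{eq:linear}, $R_d(\omega_t)$ depends on $d$ only through $(s,b)$, and we denote it by $c(\omega_t;s,b)$.

If instead $d$ agrees with all of $\omega_t$, then \eqref{eq:flow} gives
\[
R_d(\omega_t)=R_d(\omega_{t-1})-\sum_{a\neq a_t}c\big((h_t,a);t,a_t\big).
\]
By induction on $t$, this value is the same for all such $d$. Denote it by $m(\omega_t)$, with $m(\omega_{-1})=1$. For $a\neq b$, define
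\[
\kappa(b\mid h_t,b)=\frac{m(h_t,b)}{m(\omega_{t-1})},\qquad
\kappa(a\mid h_t,b)=\frac{c((h_t,a);t,b)}{m(\omega_{t-1})}.
\]
For $s<t$, $b\neq a_s$ and any $a$, define
\[
\pi(a\mid h_t;s,b)=\frac{c((h_t,a);s,b)}{c(\omega_{t-1};s,b)}.
\]
These are probability kernels, by \eqref{eq:flow} applied to a regime $d$ that reaches $h_t$ and chooses $b$ in the first case, and to one that exits at $(s,b)$ in the second. When a denominator vanishes, so do its numerators, and we choose the kernel arbitrarily.

With these kernels the products in \eqref{eq:plan} telescope. For a complete pair $\omega$, the coefficient of $r(\omega)$ is $m(\omega)$ and that of $r(h_s,b)$ is $c(\omega;s,b)$. These are the coordinates of $c_\omega$. So \eqref{eq:plan} agrees with $R_p$ on complete pairs, and hence on all pairs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:weights}]
Use the take-over that accepts admissible proposals, replaces an inadmissible one by a draw from $\pi$, and follows $\pi$ afterwards. Its plan $R$ vanishes on trajectories that are not admissible. On an admissible trajectory $\omega_t$, formula \eqref{eq:plan} gives
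\[
R(\omega_t)-r(\omega_t)=\pi(a_t\mid h_t)\Big[R(\omega_{t-1})-r(\omega_{t-1})+r(\omega_{t-1})\big(1-p^\Omega(h_t)\big)\Big].
\]
Dividing by $r(\omega_t)=r(\omega_{t-1})p(a_t\mid h_t)$ shows that $W_t=R/r$ satisfies \eqref{eq:weights}. Moreover $R\geq r>0$ on admissible trajectories, so the support is exactly $\Omega$. The consistency theorem of \citet{Meah26} recalled in Section~\ref{sec:setting}, together with the first step of the proof of Theorem~\ref{thm:rules}, identifies the limit.
\end{proof}

\end{document}
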